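# How Close Can a Random Text Come to the Best Case? Optimal Distributions for Lange and Wiehagen's Algorithm

Claude

*Autonomous unpublished manuscript*

Over an alphabet of $a$ letters, Lange and Wiehagen's algorithm needs $m=\lceil\log_a(k+a)\rceil$ well-chosen examples to learn a pattern with $k$ variables. We ask how many examples it needs on average if they are drawn independently from the most favorable distribution.

Let $k=a^m-a$, the largest number of variables that $m$ examples can handle. If $a$ is a prime power, the answer is
$$m+\sum_{j\ge1}\frac1{a^j-1}-O\Big(\frac{\log k}{k}\Big).$$
For two letters the sum is the Erdős–Borwein constant $1.6066\ldots$. If $a$ is not a prime power, the excess over $m$ is asymptotically strictly larger than this sum, but it stays below $3$. No iterative or conservative learner that outputs canonical patterns beats the displayed bound on all $k$-variable patterns.

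These results rest on an exact extremal theorem. Draw $t$ maps $\mathbb F_a^m\to\mathbb F_a$ independently from an arbitrary distribution. For every $t$, the probability that they separate all points is maximized by the uniform distribution on the nonzero linear forms.

## 1. Introduction

The pattern languages of Angluin [2] can be learned from positive data by a simple iterative algorithm due to Lange and Wiehagen [9] (abbr. *LWA*). Zeugmann [14] determined its best case: for $k$ variables and $a$ letters, $m=\lceil\log_a(k+a)\rceil$ examples are necessary and sufficient. He also set up an average-case analysis for arbitrary distributions on substitutions and evaluated it for the uniform one. Rossmanith and Zeugmann [12] improved this analysis for a large class of product distributions.

A gap remains between the best case and the average case, even if no long examples occur. When the variables are replaced by independent uniform letters, the *LWA* needs $2\log_a k+O(1)$ examples on average. This is the birthday effect that Rényi [11] found for random separating systems. The model of [14], however, allows any dependence among the variables within one example. Only different examples have to be independent. So we ask which distribution is best, and how far it stays from the best case. Put differently, what does a teacher lose by not remembering the examples already given?

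The question leads to an extremal problem. Maps from a set of $a^m$ points to the alphabet are drawn independently until any two points have been separated. Which distribution finishes first? Two parts of this problem have been solved.

First, Das and Mészáros [6] showed, for prime powers $a$, that linear forms maximize the probability of finishing after exactly $m$ draws. Alon, Sivashankar and Zhu [1] gave another proof for $a=2$ and studied the case in which fewer maps must be jointly surjective. Second, Kong *et al.* [8] and Gross *et al.* [7] recently proved that, *among distributions on linear forms*, the uniform one on the nonzero forms minimizes the expected number of draws. This settled the conjecture of Bertuzzo, Ravagnani and Yaakobi [3] on the coverage depth of simplex codes.

We remove both restrictions. Linear forms are optimal among all maps and for every number of draws (cf. Theorem 6). In coding terms, the simplex code has the stochastically smallest coverage depth among all codes of its size, linear or not and of any length, provided the coordinates read must distinguish all codewords.

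The earlier methods do not extend to this setting. Nonlinear maps have no span whose dimension could be tracked. The argument of [6] uses that any two of $m$ separating maps are orthogonal, which fails for $m+1$ maps. We keep the first-order condition for Lagrangians, which goes back to Motzkin and Straus [10], but apply it to the difference between the success probability and an explicit comparison function.

The consequences for learning are Theorem 7, Corollary 8 and Theorem 10.

## 2. Preliminaries

Let $\mathcal A$ be an alphabet of size $a\ge2$. Constants in $O$-terms may depend on $a$. A *pattern* is a nonempty string of letters and variables. We take all patterns to be *canonical*, i.e., their variables are named $x_0,x_1,\ldots$ in order of first occurrence. By $Pat_k$ we denote the set of patterns with exactly $k\ge 1$ variables.

A *substitution* $\sigma$ assigns a nonempty string over $\mathcal A$ to each of $x_0,\ldots,x_{k-1}$. It is *shortest* if all these strings are single letters. The language $L(\pi)$ consists of all strings $\sigma(\pi)$. Distinct canonical patterns have distinct languages [2].

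A *text* for a language is an infinite sequence listing exactly its members. A *learner* reads a text and outputs a canonical pattern after each string. We require it to converge to $\pi$ on every text for every pattern language $L(\pi)$. It is *iterative* if each hypothesis depends only on the previous one and the new string. It is *conservative* if it keeps a hypothesis as long as that hypothesis generates all strings seen.

The *LWA* takes the first string as its first hypothesis. Given a hypothesis $\tau$ and a new string $w$, it keeps $\tau$ if $|w|>|\tau|$, and it switches to $w$ if $|w|<|\tau|$. If the lengths agree, it keeps the positions $i$ with $\tau(i)=w(i)$ and puts variables at all others. Two such positions receive the same variable iff their pairs $(\tau(i),w(i))$ coincide.

As in [14], a distribution on substitutions is *admissible* if every substitution has positive probability.

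**DEFINITION 1**

*Let $\pi\in Pat_k$, and let $\sigma_1,\sigma_2,\ldots$ be drawn independently from a distribution $D$. Feed $\sigma_1(\pi),\sigma_2(\pi),\ldots$ to a learner. Then $N$ denotes the least $t$ such that the $t$th hypothesis and all later ones equal $\pi$. By $Opt_a(k)$ we denote the infimum of $E(N)$ for the LWA over all admissible $D$.*

Lemma 1 below shows that $Opt_a(k)$ does not depend on $\pi$.

**DEFINITION 2**

*Let $V$ be a finite set. Maps $f_1,\ldots,f_t\colon V\to\mathcal A$ separate $V$ if $y\mapsto(f_1(y),\ldots,f_t(y))$ is injective. If the maps are drawn independently from a distribution $D$ on $\mathcal A^V$, then $Sep(D)$ denotes the least $t$ for which this happens.*

Throughout, we set
$$\mu_j=1-a^{-j},\qquad \gamma_a=\sum_{j\ge1}\frac1{a^j-1},\qquad \kappa_a=\prod_{j\ge1}\mu_j .$$
For $0<u\le1/\mu_d$, let $T_d(u)$ be a sum of $d$ independent geometric waiting times with values in $\{1,2,\ldots\}$ and success probabilities $u\mu_1,\ldots,u\mu_d$. Thus
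$$E(T_d(u))=\frac1u\Big(d+\sum_{j=1}^d\frac1{a^j-1}\Big).\tag{1}$$
The probabilities $G_d(t)=Pr(T_d(u)\le t)$ are determined by $G_0(t)=1$, by $G_d(0)=0$ for $d\ge1$, and by
$$G_d(t+1)=G_d(t)+u\mu_d\big(G_{d-1}(t)-G_d(t)\big).\tag{2}$$
For $u=1$ the solution is $Q_d(t)=\prod_{i=0}^{d-1}(1-a^{i-t})$.

If $a$ is a prime power, $T_d(1)$ is distributed as the number of uniform random vectors needed to span $\mathbb F_a^d$. Likewise, $T_d(1/\mu_d)$ is the number of uniform nonzero vectors needed.

## 3. The *LWA* and Separating Maps

Let $V_k=\mathcal A\cup\{x_0,\ldots,x_{k-1}\}$. For a substitution $\sigma$, let $f_\sigma\colon V_k\to\mathcal A$ fix every letter and send $x_j$ to the first letter of $\sigma(x_j)$. The following lemma restates the convergence criterion of [14].

**LEMMA 1**

*Let $\pi\in Pat_k$. After reading $\sigma_1(\pi),\ldots,\sigma_t(\pi)$, the LWA outputs $\pi$ iff the maps $f_{\sigma_i}$ belonging to the shortest substitutions among $\sigma_1,\ldots,\sigma_t$ separate $V_k$.*

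*Proof*

Until a shortest substitution occurs, the hypothesis is longer than $\pi$. From then on, only strings of length $|\pi|$ matter. Write them as the rows of a table, and let $\tau$ be the current hypothesis. By induction on the number of rows, $\tau(i)$ is the letter $c$ iff column $i$ contains only $c$, and $\tau(i)=\tau(j)$ iff columns $i$ and $j$ are equal.

Column $i$ lists the values of the maps at $\pi(i)$. Hence $\tau=\pi$ iff the lists of values at the variables are pairwise distinct and not constant. This says that the maps separate $V_k$. □

In particular, $N\ge m=\lceil\log_a(k+a)\rceil$. Next we come within a constant of $m$ by using random linear forms, as in universal hashing [5].

**THEOREM 2**

*Let $k\ge1$ and $m=\lceil\log_a(k+a)\rceil$. Then $Opt_a(k)<m+3$. If $a$ is a prime power, then $Opt_a(k)<m+\gamma_a$, and for each $t$ the supremum of $Pr(N\le t)$ over admissible distributions is at least $Q_m(t)$.*

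*Proof*

Identify $\mathcal A$ with the product of the fields $\mathbb F_q$, where $q$ runs through the maximal prime powers dividing $a$. Embed $V_k$ into $\mathcal A^m$ so that each letter $c$ becomes $(c,0,\ldots,0)$. For a uniformly chosen $r\in\mathcal A^{m-1}$, consider the map
$$(y_0,\ldots,y_{m-1})\mapsto y_0+r_1y_1+\cdots+r_{m-1}y_{m-1}.$$
It fixes the letters, so it is $f_\sigma$ for a shortest substitution $\sigma$.

Let $r^{(1)},\ldots,r^{(t)}$ be independent choices. The $t-1$ differences $r^{(i)}-r^{(1)}$, $i\ge 2$, are independent and uniform. If their components span $\mathbb F_q^{m-1}$ for every $q$, the $t$ maps separate $\mathcal A^m$.

If $a$ is a prime power, we obtain
$$E(N)\le1+E(T_{m-1}(1))<m+\gamma_a,\qquad Pr(N\le t)\ge Q_{m-1}(t-1)\ge Q_m(t).$$
In general, a union bound over hyperplanes gives $Pr(N>m+s)\le\sum_q q^{-s}/(q-1)$. Therefore $E(N)\le m+1+\sum_q(q-1)^{-2}<m+3$.

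Finally, we make the distribution admissible by mixing in any admissible distribution with weight $\varepsilon$. By Lemma 1, additional examples do no harm. So $E(N)$ grows by at most a factor $1/(1-\varepsilon)$, and $Pr(N\le t)$ remains at least $(1-\varepsilon)^t$ times its former value. Now let $\varepsilon\to0$. □

## 4. Average-Case Analysis for Arbitrary Distributions

The maps drawn so far partition $V$ into blocks of points not yet separated. We measure progress by the size $Y$ of the block containing a random point, averaged over that point. For linear forms, each draw leaves $Y$ unchanged or divides it by $a$. A general map may move $Y$ anywhere within $[Y/a,Y]$.

We therefore extend the success probabilities of the linear process to all real $Y>1$ in such a way that these additional moves give no advantage. This is done in Subsection 4.1. Subsection 4.2 compares an arbitrary distribution with this extension.

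### 4.1. A COMPARISON FUNCTION

For a real function $\varphi$ and distinct nodes $z_0,\ldots,z_j$, let
$$\langle z_0,\ldots,z_j\rangle=\sum_{i=0}^j\frac{\varphi(z_i)}{\prod_{l\ne i}(z_l-z_i)} .$$
This is $(-1)^j$ times the usual divided difference, and it is a linear functional of $\varphi$. For any linear functional $F$, let $F^*(\varphi)$ be the value of $F$ on the function $z\mapsto-z\varphi(z)$. We omit the argument $\varphi$ when it is clear.

For a list $Z$ of nodes, the recursion and the product rule for divided differences read
$$\langle Z,z\rangle-\langle Z,z'\rangle=(z'-z)\langle Z,z,z'\rangle,\tag{3}$$
$$\langle Z,z\rangle^*=\langle Z\rangle-z\langle Z,z\rangle\qquad(Z\text{ nonempty}).\tag{4}$$

We call $\varphi$ *$d$-monotone* if all brackets with at most $d+1$ nodes are nonnegative. For integers $s\ge1$ and reals $u\ge0$, the function
$$\varphi_{s,u}(z)=\big(\max\{0,1-uz\}\big)^s$$
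is $(s+1)$-monotone. To see this, convolve it with a smooth nonnegative kernel of small support. The $j$th derivative of the result, multiplied by $(-1)^j$, is nonnegative for all $j\le s+1$. Apply the mean value theorem for divided differences and let the support shrink.

We need four families of functionals:
$$
\begin{aligned}
g_d&=\prod_{j=1}^d\mu_j\cdot\langle\mu_0,\ldots,\mu_d\rangle &&(d\ge0),\\
h_d&=\prod_{j=2}^d(\mu_j-\mu_1)\cdot\langle\mu_1,\ldots,\mu_d\rangle &&(d\ge1),\\
e_d&=\prod_{j=3}^d(\mu_j-\mu_2)\cdot\langle\mu_2,\ldots,\mu_d\rangle &&(d\ge2),\\
p_d&=a^{-2}\prod_{j=3}^d(\mu_j-\mu_2)\cdot\langle\mu_2,\ldots,\mu_d,1\rangle &&(d\ge2).
\end{aligned}
$$
The $g_d$ will give the success probabilities of the linear process. The $h_d$ and $e_d$ are their scaled first and second differences, and $p_d$ is a correction term.

**LEMMA 3**

*Let $b=a^{d-1}$. Then*
$$g_{d-1}-g_d=bh_d,\qquad g_d^*=\mu_d(g_{d-1}-g_d)=\frac{a^d-1}{a}\,h_d\qquad(d\ge1),\tag{5}$$
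$$h_{d-1}-h_d=\frac ba\,e_d,\qquad p_d^*=a^{-2}e_d-p_d\qquad(d\ge2),\tag{6}$$
$$be_d=(b-a)p_{d-1}+ap_d\qquad(d\ge3).\tag{7}$$
*If $d\ge2$ and $\varphi$ is $d$-monotone, then $g_d\ge0$ and $0\le p_d\le\min\{e_d,h_d\}$. If moreover $d\ge3$, then $e_d\le p_{d-1}$.*

*Proof*

For $i<d$, Equation (3) gives
$$\langle\mu_i,\ldots,\mu_{d-1}\rangle-(\mu_d-\mu_i)\langle\mu_i,\ldots,\mu_d\rangle=\langle\mu_{i+1},\ldots,\mu_d\rangle .$$
Furthermore, $\mu_0=0$ and $\mu_j-\mu_i=a(\mu_{j+1}-\mu_{i+1})$. Taking $i=0$ and $i=1$ yields the first identities in (5) and (6). The second identities follow from (4) with $z=\mu_d$ and $z=1$, respectively.

For (7), we use
$$\langle\mu_2,\ldots,\mu_d\rangle=\langle\mu_2,\ldots,\mu_{d-1},1\rangle+a^{-d}\langle\mu_2,\ldots,\mu_d,1\rangle .$$
Multiplying by $\prod_{j=3}^d(\mu_j-\mu_2)$ gives $e_d=(1-a^{2-d})p_{d-1}+a^{2-d}p_d$.

Now let $\varphi$ be $d$-monotone. Then $g_d,p_d\ge0$. By (3),
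$$\langle\mu_2,\ldots,\mu_d\rangle-a^{-2}\langle\mu_2,\ldots,\mu_d,1\rangle=\langle\mu_3,\ldots,\mu_d,1\rangle\ge0,$$
so $p_d\le e_d$. Again by (3), $\langle\mu_1,\ldots,\mu_d\rangle\ge\langle\mu_2,\ldots,\mu_d,1\rangle$. Since $\mu_2-\mu_1\ge a^{-2}$ and $\mu_j-\mu_1\ge\mu_j-\mu_2$, we get $p_d\le h_d$. Finally, (7) and $p_d\le e_d$ imply $e_d\le p_{d-1}$. □

By (5), the values of $g_d$ on the polynomials $(1-uz)^t$ satisfy Recurrence (2) and its initial conditions. Consequently, for $t\ge1$,
$$g_d(\varphi_{t,u})=Pr(T_d(u)\le t)\qquad\text{if }0<u\le1/\mu_d .\tag{8}$$

**DEFINITION 3**

*The level of a real number $Y>1$ is $d=\lceil\log_aY\rceil$. If $d=1$, we set $\Lambda_Y=g_1$. If $d\ge2$, we write $b=a^{d-1}$ and $Y=(1-\lambda)b+\lambda ab$ with $0<\lambda\le1$, and we set*
$$\Lambda_Y=(1-\lambda)g_{d-1}+\lambda g_d-\lambda(1-\lambda)\,b\,p_d .\tag{9}$$

Thus $\Lambda_{a^d}=g_d$ for all $d\ge1$, and (9) also holds for $\lambda=0$. The last term in (9) is essential. Without it, the next lemma would fail at $Y'=Y/a$.

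**LEMMA 4**

*Let $Y$ have level $d\ge2$, and let $\varphi$ be $d$-monotone. Then $\Lambda_Y\ge0$ and $\Lambda_Y^*\ge0$, and for all $Y'\in[Y/a,Y]$ we have*
$$\Lambda_{Y'}-\Lambda_Y\le\frac{Y-Y'}{\mu_1(Y-1)}\,\Lambda_Y^* .\tag{10}$$

*Proof*

By Lemma 3, $\Lambda_Y=g_d+(1-\lambda)b(h_d-\lambda p_d)\ge0$. Using (5) and (6), we compute
$$\Lambda_Y^*=\frac{Y-1}{a}\,h_d+(1-\lambda)bW,\qquad\text{where }W=\frac{b-1-\lambda}{a^2}\,e_d+\lambda p_d .\tag{11}$$
Since $b\ge2$, this is nonnegative.

The right side of (10) is affine in $Y'$, and both sides vanish at $Y'=Y$. The left side is convex on $[b,Y]$, because $p_d\ge0$. If $d\ge3$, it is also convex on $[Y/a,b]$. If $d=2$, it is constant on $[Y/a,b]$, while the right side is nonincreasing. Hence it suffices to check the following two cases.

*Case 1. $Y'=b$.*

The factor in front of $\Lambda_Y^*$ is $a\lambda b/(Y-1)$, and
$$\Lambda_b-\Lambda_Y=\lambda bh_d+\lambda(1-\lambda)bp_d .$$
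By (11), the terms with $h_d$ cancel, and it suffices to show $abW\ge(Y-1)p_d$. Since $b\ge a$ and $e_d\ge p_d\ge0$, we have
$$abW\ge(b-1-\lambda+\lambda ab)\,p_d\ge(b-1-\lambda b+\lambda ab)\,p_d=(Y-1)p_d .$$

*Case 2. $Y'=Y/a$ and $d\ge3$.*

Now the factor is $Y/(Y-1)$. The number $Y/a$ has level $d-1$ and the same parameter $\lambda$. By (5) and (6),
$$\Lambda_{Y/a}-\Lambda_Y=\frac Ya\,h_d+(1-\lambda)bW',\qquad\text{where }W'=\frac b{a^2}\,e_d+\lambda p_d-\frac\lambda a\,p_{d-1}.$$
Again the terms with $h_d$ cancel, and it suffices to show $YW\ge(Y-1)W'$. Using first $Y-b=\lambda(a-1)b$ and then (7), we obtain
$$
\begin{aligned}
a^2\big(YW-(Y-1)W'\big)&=\lambda\big(a^2p_d+a(Y-1)p_{d-1}-abe_d-(Y-b)e_d\big)\\
&=\lambda\big(a(Y-b+a-1)p_{d-1}-(Y-b)e_d\big).
\end{aligned}
$$
This is nonnegative, because $p_{d-1}\ge e_d\ge0$. □

### 4.2. ESTIMATING THE SEPARATION TIME

Let $|V|=n$, and let $P$ be a partition of $V$. By $R(P)$ we denote the set of ordered pairs of distinct points lying in a common block. We set
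$$Y(P)=\frac1n\sum_{B\in P}|B|^2=1+\frac{|R(P)|}{n}.$$
For $f\in\mathcal A^V$, let $P_f$ arise by splitting each block according to the values of $f$. Each block has at most $a$ parts, so the Cauchy–Schwarz inequality gives
$$Y(P)/a\le Y(P_f)\le Y(P).\tag{12}$$

If $Y(P)>1$, we define the *speed* of a map $f$ and of a distribution $D$ on $\mathcal A^V$ by
$$v(P,f)=\frac{Y(P)-Y(P_f)}{\mu_1(Y(P)-1)},\qquad v(P,D)=\sum_fD(f)\,v(P,f).$$
Thus $\mu_1v(P,D)$ is the probability that one draw separates a uniformly chosen pair from $R(P)$. Finally, $S_s(P,D)$ denotes the probability that every pair in $R(P)$ is separated by at least one of $s$ independent draws from $D$.

**THEOREM 5**

*Let $Y=Y(P)>1$ have level $d$, and let $s\ge\max\{1,d-1\}$. Then, for every distribution $D$ on $\mathcal A^V$ and every $u\ge v(P,D)$,*
$$S_s(P,D)\le\Lambda_Y(\varphi_{s,u}).$$

*Proof*

We use induction on $s$, for all $P$, $D$ and $u$ at once. The first two cases below need no induction hypothesis, and they cover $s=1$.

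*Case 1. $d=1$.*

Some pair in $R(P)$ is separated by one draw with probability at most $\min\{1,\mu_1u\}$. Hence $S_s(P,D)\le1-\varphi_{s,u}(\mu_1)=g_1(\varphi_{s,u})$.

*Case 2. $d\ge2$ and $s=d-1$.*

Since $Y>a^s$, Inequality (12) gives $S_s(P,D)=0$. The function $\varphi_{s,u}$ is $d$-monotone, so $\Lambda_Y(\varphi_{s,u})\ge0$ by Lemma 4.

*Case 3. $s\ge d\ge2$.*

Let $\psi(u)=\Lambda_Y(\varphi_{s,u})$. Since $s\ge2$, this function is continuously differentiable, and
$$\psi(u)=\Lambda_Y(\varphi_{s-1,u})+u\Lambda_Y^*(\varphi_{s-1,u}),\qquad\psi'(u)=s\Lambda_Y^*(\varphi_{s-1,u}).\tag{13}$$
The function $\varphi_{s-1,u}$ is $d$-monotone, so $\psi$ is nondecreasing by Lemma 4. It therefore suffices to prove that
$$\Phi(D)=S_s(P,D)-\psi(v(P,D))$$
is nonpositive for all $D$. By compactness we may assume that $D$ maximizes $\Phi$. We set $u=v(P,D)$ and $\varphi=\varphi_{s-1,u}$.

*Claim 1. Every $f$ with $D(f)>0$ satisfies*
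$$\Phi(D)=S_{s-1}(P_f,D)-\Lambda_Y(\varphi)-v(P,f)\,\Lambda_Y^*(\varphi).$$

Let $\delta_f$ be the point mass at $f$. Then $(1-\varepsilon)D+\varepsilon\delta_f$ is a distribution for all sufficiently small $\varepsilon$ of either sign. So the derivative of $\Phi$ along this line vanishes at $\varepsilon=0$. Since the $s$ draws play symmetric roles, this means
$$s\big(S_{s-1}(P_f,D)-S_s(P,D)\big)=\big(v(P,f)-u\big)\psi'(u).$$
Inserting (13) proves Claim 1.

*Claim 2. Some $f$ with $D(f)>0$ satisfies $v(P_f,D)\le u$.*

Note that $Y(P_f)\ge Y/a>1$, so $R(P_f)$ is nonempty and $v(P_f,D)$ is defined. For $\omega\in R(P)$, let $\rho_\omega$ be the probability that one draw fails to separate the pair $\omega$. The average of these numbers is $\rho=1-\mu_1u$. Hence
$$\sum_fD(f)\sum_{\omega\in R(P_f)}(\rho_\omega-\rho)=\sum_{\omega\in R(P)}\rho_\omega(\rho_\omega-\rho)=\sum_{\omega\in R(P)}(\rho_\omega-\rho)^2\ge0 .$$
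So, for some $f$ with $D(f)>0$, the average of $\rho_\omega$ over $R(P_f)$ is at least $\rho$. This proves Claim 2.

Take $f$ from Claim 2, and let $Y'=Y(P_f)$. The level of $Y'$ is at most $d$, and $s-1\ge d-1\ge1$. The induction hypothesis, (12) and Lemma 4 yield
$$S_{s-1}(P_f,D)\le\Lambda_{Y'}(\varphi)\le\Lambda_Y(\varphi)+v(P,f)\,\Lambda_Y^*(\varphi).$$
By Claim 1, $\Phi(D)\le0$. □

Now we can prove the extremal theorem.

**THEOREM 6**

*Let $|V|=n$, and let $D$ be any distribution on $\mathcal A^V$.*

(1) *If $n=a^m$ with $m\ge1$, then*
$$Pr(Sep(D)\le t)\le Pr\big(T_m(1/\mu_m)\le t\big)\qquad\text{for every }t.$$
*In particular, $E(Sep(D))\ge\sum_{i=0}^{m-1}\frac{a^m-1}{a^m-a^i}$. If $a$ is a prime power, the uniform distribution on the nonzero linear forms on $V=\mathbb F_a^m$ attains equality for all $t$ simultaneously.*

(2) *If $n=(1-\lambda)a^{m-1}+\lambda a^m$ with $m\ge2$ and $0<\lambda\le1$, then for every $t\ge m$,*
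$$(1-1/n)^t\,Pr(Sep(D)\le t)\le(1-\lambda)Q_{m-1}(t)+\lambda Q_m(t).$$
*Moreover, $E(Sep(D))\ge m+\gamma_a-(1-\lambda)(1-\kappa_a)-O(m/n)$.*

*Proof*

In both assertions $Sep(D)\ge m$, so we only consider $t\ge m$. Let $P=\{V\}$. Then $Y(P)=n$, and (12) gives $v(P,D)\le n/(n-1)$.

If $n=a^m$, then $n/(n-1)=1/\mu_m$. Theorem 5 and (8) give the inequality in Assertion (1). Linear forms separate $\mathbb F_a^m$ iff they span its dual space, which proves the statement on equality.

For Assertion (2), let $D'$ output a constant map with probability $1/n$, and a draw from $D$ otherwise. Then $v(P,D')\le1$. By Theorem 5, (8) and $p_m\ge0$,
$$Pr(Sep(D')\le t)\le\Lambda_n(\varphi_{t,1})\le(1-\lambda)Q_{m-1}(t)+\lambda Q_m(t).$$
The left side is at least $(1-1/n)^tPr(Sep(D)\le t)$, which gives the first inequality. Summing the complementary probabilities over $t$, we obtain
$$E(Sep(D'))\ge(1-\lambda)\,E\big(\max\{m,T_{m-1}(1)\}\big)+\lambda\,E(T_m(1)).$$
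The first expectation on the right equals $E(T_{m-1}(1))+Q_{m-1}(m-1)$, and $Q_{m-1}(m-1)\ge\kappa_a$. By Equation (1), the right side is therefore at least
$$m+\gamma_a-(1-\lambda)(1-\kappa_a)-O(a^{-m}).$$
Finally, each draw from $D$ takes $n/(n-1)$ draws from $D'$ on average, independently of its outcome. Thus $E(Sep(D))=(1-1/n)E(Sep(D'))$. □

### 4.3. RESULTS CONCERNING LEARNING

**THEOREM 7**

*Let $k\ge1$, and write $k+a=(1-\lambda)a^{m-1}+\lambda a^m$ with $0<\lambda\le1$. Then*
$$Opt_a(k)\ge m+\gamma_a-(1-\lambda)(1-\kappa_a)-O(m/k).$$
*If $a$ is a prime power and $k=a^m-a$, then*
$$Opt_a(k)=m+\gamma_a-O(m/k),$$
*and for every $t$ the supremum of $Pr(N\le t)$ over admissible distributions lies between $Q_m(t)$ and $(1-a^{-m})^{-t}Q_m(t)$.*

*Proof*

By Lemma 1, $N$ is at least the separation time of the maps $f_{\sigma_1},f_{\sigma_2},\ldots$ on the $k+a$ points of $V_k$. Apply Theorem 6, Assertion (2), and compare with Theorem 2. □

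For example, let $a=2$ and $k=2^m-2$. As $m$ grows, the largest possible probability that a random text achieves the best case tends to $\kappa_2=0.2887\ldots$. The least possible expected number of additional examples tends to $\gamma_2=1.6066\ldots$.

The *LWA* discards long examples, so one might hope that another learner profits from them. For two standard kinds of learners, the bound persists.

**COROLLARY 8**

*Let $m\ge2$, $k=a^m-a$ and $\pi=x_0x_1\cdots x_{k-1}$. For every iterative or conservative learner and every distribution on substitutions,*
$$E(N)\ge m+\gamma_a-O(m/k).$$

*Proof*

Once the learner outputs $\pi$ on strings from $L(\pi)$, further strings from $L(\pi)$ cannot change its hypothesis. For a conservative learner this holds by definition. An iterative learner must converge to $\pi$ on a text in which every $w\in L(\pi)$ occurs infinitely often. So it maps the pair $(\pi,w)$ to $\pi$ for all these $w$.

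Consequently, the learner never outputs $\pi$ while all examples lie in a pattern language $L(\tau)\subsetneq L(\pi)$. Otherwise it would fail on a text for $L(\tau)$.

Let $V=V_k\setminus\{x_{k-1}\}$. For $w\in L(\pi)$, let $f_w\colon V\to\mathcal A$ fix the letters and send $x_j$ to the $(j+1)$th letter of $w$. Suppose the maps of the examples seen so far do not separate $V$. Then some variable $x_j\in V$ is not separated from some other $y\in V$.

Replace $x_j$ by $y$ in $\pi$, and let $\tau$ be the canonical form of the result. All examples seen lie in $L(\tau)$, since the last variable can absorb everything from position $k$ on. Furthermore $L(\tau)\subsetneq L(\pi)$, since $L(\tau)$ has only $a^{k-1}$ strings of length $k$. So the current hypothesis is not $\pi$.

Hence $N$ is at least a separation time on $a^m-1$ points. Theorem 6, Assertion (2), applies with $1-\lambda=1/(a^m-a^{m-1})$. □

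### 4.4. THE ROLE OF THE ALPHABET SIZE

Finally, we show that the prime power condition in Theorem 7 is necessary. For $|V|=a^m$, let
$$\alpha_m=\max_DPr(Sep(D)=m),\qquad\beta_m=Pr\big(T_m(1/\mu_m)=m\big)=\prod_{j=1}^m\frac{\mu_j}{\mu_m}.$$
We also set $K_m=(a^m-1)/(a-1)$. Then $\beta_m=(1-1/K_m)^{m-1}\beta_{m-1}$ for $m\ge 2$, and $\beta_m\ge\kappa_a$.

We use the following theorem of Buekenhout [4]. Suppose that a linear space has at least four points on every line, and that any three non-collinear points generate an affine plane. If the space is not contained in one such plane, it is an affine space over a division ring.

The first assertion of the next lemma comes from the argument of Das and Mészáros [6] (cf. also [1], Section 4.1). We repeat that argument because we need its case of equality.

**LEMMA 9**

*The ratio $\alpha_m/\beta_m$ is nonincreasing in $m$. If $\alpha_3=\beta_3$, then $a$ is a prime power.*

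*Proof*

Let $m\ge2$. Call two maps $f,f'$ *orthogonal* if $(f,f')$ takes every value in $\mathcal A^2$ equally often. To a map $f$ we attach the space of all functions $\xi\circ f$, where $\xi\colon\mathcal A\to\mathbb R$ has sum zero. For two or more pairwise orthogonal maps, these spaces have dimension $a-1$ and are orthogonal to each other and to the constants. So there are at most $K_m$ pairwise orthogonal maps.

Choose a distribution $D$ attaining $\alpha_m$ whose support $F$ is as small as possible. A separating $m$-tuple is a bijection $V\to\mathcal A^m$, so its entries are distinct and pairwise orthogonal. If two members of $F$ were not orthogonal, the success probability would be affine in the weight moved from one to the other. One of them could then be removed without loss. Hence $F$ is pairwise orthogonal, and $2\le|F|\le K_m$.

Let $f\in F$, and let $B$ be a fiber of $f$, so that $|B|=a^{m-1}$. Differentiating as in Claim 1 shows that $\alpha_m$ is also the success probability conditioned on the first draw being $f$. The other draws must then differ from $f$ and separate $B$. Therefore
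$$\alpha_m\le(1-D(f))^{m-1}\,\theta(f,B)\le(1-D(f))^{m-1}\alpha_{m-1},\tag{14}$$
where $\theta(f,B)$ is the probability that $m-1$ draws, each conditioned to differ from $f$, separate $B$. Some $f$ has $D(f)\ge1/K_m$. This proves the first assertion.

Now let $m=3$ and $\alpha_3=\beta_3$. We may assume $a\ge4$. Since $\alpha_2\le\beta_2=a/(a+1)$, Inequality (14) forces $D(f)\le1/K_3$ for all $f$. Thus $D$ is uniform on $a^2+a+1$ maps, and $\theta(f,B)=a/(a+1)$ for all $f$ and $B$. We call the fibers of these maps *planes*.

Fix a plane $B$, a fiber of $f$. Join two members of $F\setminus\{f\}$ if they separate $B$, i.e., if they are orthogonal on $B$. This graph has $a(a+1)$ vertices and no clique of size $a+2$. The value of $\theta(f,B)$ shows that it attains Turán's bound. Hence it is complete $(a+1)$-partite with parts of size $a$.

Choose one map from each part. Two points of $B$ share a fiber of at most one chosen map. Since $(a+1)(a-1)=|B|-1$, they share exactly one. So the fibers of the chosen maps on $B$ are the lines of an affine plane of order $a$.

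Any $a$ of its parallel classes determine the remaining one. Hence all maps in one part induce the same parallel class. It follows that two points of $B$ lie in exactly $a+1$ planes, and that these planes intersect in the line of $B$ through the two points. In particular, this line does not depend on $B$.

A point lies in $a^2+a+1$ planes. The number of other points sharing a plane with it is therefore
$$\frac{(a^2+a+1)(a^2-1)}{a+1}=a^3-1 .$$
So any two points of $V$ lie on a unique line. The $a+1$ planes through a line meet pairwise in that line, and thus cover $a+(a+1)(a^2-a)=a^3$ points. Hence any three non-collinear points lie in a plane. They generate it, as in every affine plane of order at least $3$.

By Buekenhout's theorem, $V$ is an affine space over a division ring with $a$ elements. So $a$ is a prime power. □

**THEOREM 10**

*If $a$ is a prime power, then $Opt_a(a^m-a)-m$ tends to $\gamma_a$ as $m\to\infty$. Otherwise,*
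$$\liminf_{m\to\infty}\big(Opt_a(a^m-a)-m\big)>\gamma_a .$$

*Proof*

The first assertion is part of Theorem 7. For the second, let $|V|=a^m$, and write $E(Sep(D))=\sum_{t\ge0}Pr(Sep(D)>t)$. We bound the term $t=m$ from below by $1-\alpha_m$, and all other terms by Theorem 6, Assertion (1). For every $j\le m$, Lemma 9 gives
$$E(Sep(D))\ge E\big(T_m(1/\mu_m)\big)+\beta_m-\alpha_m\ge m+\gamma_a+\Big(1-\frac{\alpha_j}{\beta_j}\Big)\kappa_a-O(m/a^m).\tag{15}$$
By Lemma 1, the same bound holds for $Opt_a(a^m-a)$. If $a$ is not a prime power, then $\alpha_3<\beta_3$, and we take $j=3$. □

For $a=6$ the gap can be made explicit. There are no two orthogonal Latin squares of order six [13]. So at most three maps on $36$ points are pairwise orthogonal, and (14) gives $\alpha_2\le2/3$, whereas $\beta_2=6/7$. By (15), the excess over the best case is asymptotically at least $\gamma_6+\frac29\kappa_6>0.41$. For five letters it tends to $\gamma_5<0.31$, and for seven letters to $\gamma_7<0.20$. Thus the excess is not monotone in the alphabet size.

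## 5. Conclusions and Open Problems

Under a suitable distribution, independent examples cost the *LWA* fewer than three examples beyond its best case on average, however many variables there are. For prime power alphabets and $k=a^m-a$ we determined this cost up to $O((\log k)/k)$. For the underlying separation problem on $a^m$ points, with $a$ a prime power, we found the optimal law of the separation time exactly.

Three questions remain open.

First, our lower bound does not use that the maps $f_\sigma$ fix the letters, and this causes the error term in Theorem 7. Is the distribution constructed in Theorem 2 exactly optimal when $a$ is a prime power and $k=a^m-a$?

Second, for prime powers $a$ and general $k$, our bounds on $Opt_a(k)$ differ by $(1-\lambda)(1-\kappa_a)+o(1)$, where $1-\kappa_a<0.72$. Does $Opt_a(k)-\lceil\log_a(k+a)\rceil$ tend to $\gamma_a$ along all $k$?

Third, we do not know the asymptotic cost for any alphabet size that is not a prime power. In particular, is the product of fields used in Theorem 2 asymptotically optimal for six letters?
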